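# A SHORT PROOF OF CORRECTED ESTIMATES FOR THE OPTIMIZATION OF MONOTONE PSEUDOBOOLEAN FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A short analysis is given of the algorithm of Antamoshkin, Saraev and Semenkin, started inside a constancy set of a function that is monotone in the distance to its minimum. Their estimates are false as upper bounds or as exact values of the total number of evaluations. They are proved here as lower bounds. When the constancy set is a union of levels, they are also proved as exact counts of a specified part of the evaluations, with a correction by one in one case, and the true total is found.

## 1. INTRODUCTION

We consider the problem

$$f(X)\to\min,\qquad X\in\mathscr D=\{0,1\}^n,\quad n\ge 2,$$

where $f$ is accessible only through its values. The cost of a search is the number of distinct points evaluated. Distance means Hamming distance, and $X^{(j)}$ is the neighbour of $X$ obtained by flipping coordinate $j$. A ball of radius $r$ has $B(r)=\sum_{i=0}^{r}\binom ni$ points, and $B(-1)=0$.

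**Definition 1.1.** Fix $X^*\in\mathscr D$. The *level* $|X|$ of a point is its distance from $X^*$. The function $f$ is *monotone* if

$$|X|<|Y|\ \Longrightarrow\ f(X)\le f(Y).\tag{1.1}$$

This is condition (3.1) of [1]. It makes $X^*$ a minimum point. We do not assume that $X^*$ is the only one, so an extended minimum around $X^*$ is allowed. By the definition of distance,

$$|X^{(j)}|=|X|-1\ \text{ if }x_j\ne x_j^*,\qquad |X^{(j)}|=|X|+1\ \text{ if }x_j=x_j^*.\tag{1.2}$$

**Definition 1.2** (cf. [1, Section 3]). A *constancy set* $\Pi$ is a maximal connected set, of at least two points, on which $f$ is constant. Its smallest and largest levels are denoted by $I$ and $L$. It is *strongly adjacent* if another constancy set contains a neighbour of a point of $\Pi$ and meets a level that $\Pi$ meets. We call $\Pi$ *complete* if it is the union of the levels $I,\dots,L$. A complete set is never strongly adjacent.

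Let the initial point $X^0\in\Pi$ have level $k$, and put

$$M=\min\{k-I,\ L-k\},\qquad 
S=\begin{cases}I-1&\text{if the minimum is the term }k-I,\\ n-L&\text{if the minimum is the term }L-k.\end{cases}\tag{1.3}$$

The term $k-I$ is omitted when $I=0$, and the term $L-k$ when $L=n$. For nonconstant $f$ at least one term remains. In a tie, either value of $S$ is allowed.

The main result of [1] concerns the case where $I\ge1$ and $\Pi$ contains the whole level $k$ and all neighbours of $X^0$. It says that Algorithm 2 of that paper "requires"

$$T_1=B(M)+S+1\tag{1.4}$$

evaluations to locate the minimum. This is Theorem 4.1 there for $L<n$, and Theorem 4.2 for $L=n$. Theorem 4.3 averages the formula over $X^0$ for a particular function.

**Remark 1.1.** As an exact total or an upper bound, (1.4) is false, even if the algorithm is changed (Remark 3.2). We prove it in the following two senses.

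- The algorithm requires *at least* $T_1$ evaluations. This needs no additional hypothesis.
- For complete $\Pi$, which is the case treated in the proofs of [1], (1.4) counts a specified part of the evaluations exactly. When the search leaves $\Pi$ upwards, it must first be decreased by one.

## 2. OPTIMIZATION FROM A POINT OF A CONSTANCY SET

Here and in Theorem 3.1, $f$ is monotone and nonconstant, and $X^0$ and all its neighbours lie in a constancy set $\Pi$ with value $C$. In this situation Algorithm 2 of [1] reduces to its Steps 5–7, which can be stated as follows.

**Algorithm.**

1. Evaluate $f$ on the whole spheres of radius $0,1,2,\dots$ about $X^0$, until one of them contains a value other than $C$. Let $t$ be its radius, and let $Y$ be its first point with $f(Y)\ne C$.
2. Evaluate $f$ at the remaining neighbours of $Y$.
3. If $f(Y)<C$, call a point $V$ *low* when $f(V)\le f(Y)$. If $f(Y)>C$, call it *low* when $f(V)<f(Y)$. Let $Z(V)$ be obtained from $V$ by flipping every coordinate $j$ for which $V^{(j)}$ is low. Output $Z(Y)$.

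The ball of radius $t-1$ about $X^0$ is connected and has value $C$, so it lies in $\Pi$. Let $W$ be a neighbour of $Y$ in this ball.

**Theorem 2.1.** One of $Z(Y)$ and $Z(W)$ equals $X^*$. If $\Pi$ is not strongly adjacent, then $Z(Y)=X^*$.

*Proof.* By (1.1), every point of smaller level than a low point is low. Hence at most one level is *mixed*, that is, contains both a low point and a point that is not low. Exactly one of $Y,W$ is low. If its level is $l$, the other has level $l+1$, all points below level $l$ are low, and no point above level $l+1$ is low.

By (1.2), $Z(V)=X^*$ exactly when the low neighbours of $V$ are its neighbours of smaller level. This holds for $Y$ if the level of $W$ is not mixed, and for $W$ if the level of $Y$ is not mixed. The first assertion follows.

If it fails for $Y$, then $Y$ has a neighbour $V$ on the level of $W$ such that both or neither of $V,Y$ are low. The definition of "low" and (1.1) give opposite inequalities between $f(V)$ and $f(Y)$, so these values are equal. The constancy set through $V$ and $Y$ shows that $\Pi$ is strongly adjacent. ∎

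**Remark 2.1.** The algorithm can err for strongly adjacent sets, as noted in [1, Remark 3.9], where a repair is stated without proof. Theorem 2.1 gives a repair costing at most two evaluations. All neighbours of $W$ were evaluated in Step 1, so it suffices to output the better of $Z(Y)$ and $Z(W)$. This is always a minimum point.

## 3. EFFECTIVENESS OF THE ALGORITHM

Let $T$ be the total cost of the algorithm. The proofs in [1] count a ball, one point outside it, and $S$ further points that are not specified. We take the last group to be the *outward* neighbours of $Y$: those of smaller level if $f(Y)<C$, and those of larger level if $f(Y)>C$. Accordingly, the *reduced cost* is

$$R=B(t-1)+1+(\text{number of outward neighbours of }Y).$$

**Theorem 3.1.** Let $f$ be monotone and nonconstant, and let $X^0$ and all its neighbours lie in a constancy set $\Pi$.

(a) $T=B(t)+n-t$, where $M\le t\le M+1$. If $\Pi$ is complete, then $t=M+1$.

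(b) If $I\ge1$, then $T\ge B(M)+S+1$.

(c) Let $\Pi$ be complete. If $f(Y)<C$, then $M=k-I$ and $R=B(M)+I$. If $f(Y)>C$, then $M=L-k$ and $R=B(M)+n-L$. With the corresponding value of $S$, these numbers are $T_1$ and $T_1-1$.

*Proof.* (a) Step 1 evaluates $B(t)$ points, and $Y$ has $n-t$ neighbours outside that ball. This gives $T$.

By (1.1), $f=C$ on all levels strictly between $I$ and $L$. The same holds on level $I$ if $I=0$ and on level $L$ if $L=n$, since these levels are single points. A flip changes the level by one, so $t\ge M$. For complete $\Pi$ we have $f=C$ on both end levels, so $t\ge M+1$. Conversely, $M+1$ suitable flips take $X^0$ to level $I-1$ or $L+1$, and thus out of $\Pi$. Since the ball of radius $t-1$ lies in $\Pi$, we get $t\le M+1$.

(b) The quantity $B(t)-t$ is nondecreasing for $0\le t\le n$, so $T\ge B(M)+n-M$. Here $n-M$ equals $I+(n-k)$ or $(n-L)+k$, according to the case in (1.3). In either case it is at least $S+1$, because $1\le k\le n$.

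(c) The point $Y\notin\Pi$ is a neighbour of $W\in\Pi$. So its level is $I-1$ if $f(Y)<C$, and $L+1$ if $f(Y)>C$. Its distance from $X^0$ is $M+1$, which forces $M=k-I$ or $M=L-k$, respectively. By (1.2), it has $I-1$ or $n-L-1$ outward neighbours, respectively. ∎

**Remark 3.1** (cf. [1, Remarks 4.1 and 4.2]). For incomplete $\Pi$, a suitable order of the last sphere makes $R$ no larger than the corresponding expression in (c). If $t=M+1$, put first a point of level $I-1$ or $L+1$. It lies outside $\Pi$ and neighbours $\Pi$, so its value is not $C$, and the count in (c) applies. If $t=M$, then $Y$ has level $I=k-M$ or $L=k+M$. It then has one more outward neighbour than in (c), while the ball loses $\binom nM\ge1$ points.

**Remark 3.2.** No deterministic algorithm has (1.4) as an upper bound. Let $n\ge5$, and let $f$ equal $0$ at $X^*$, $2$ at the opposite point, and $1$ elsewhere. For $k=2$ the hypotheses of [1, Theorem 4.1] hold, with $I=1$, $L=n-1$ and $T_1=n+2$.

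For a fixed $X^0$ there are $\binom n2\ge n+4$ candidates for $X^*$. An evaluation returning $1$ excludes at most one of them, since opposite points cannot both be at distance $2$ from $X^0$. After $n+2$ such answers, at least two candidates remain. Replacing the value $2$ by $1$ gives the same conclusion for [1, Theorem 4.2].

We turn to the average estimate. Let $f$ be constant on $\mathscr D\setminus\{X^*\}$ and smaller at $X^*$. For $k\le1$, Algorithm 2 of [1] evaluates $X^0$ and its neighbours and flips the improving coordinate, if there is one. For these initial points $T=n+1$, and we put $R=T$.

**Theorem 3.2.** For this function and uniformly distributed $X^0$, put $q=\binom{2n}{n}4^{-n}$. Then

$$\mathsf E R=\frac1{2^n}\Big[(n+1)^2+\sum_{k=2}^n\binom nk\big(B(k-1)+1\big)\Big]=2^{n-1}(1-q)+1+\frac{n^2}{2^n},$$

which is the quantity $T_4$ of [1, Theorem 4.3]. The mean total cost is

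$$\mathsf E T=2^{n-1}(1+q)+\frac n2-\frac{n(n-1)}{2^n}\ \ge\ T_4,$$

and the inequality is strict for $n\ge3$.

*Proof.* The constancy set is complete, with $I=1$ and $L=n$. For $k\ge2$, Theorem 3.1 gives

$$R=B(k-1)+1,\qquad T=B(k)+n-k.\tag{3.1}$$

This proves the first equality. It also shows that $T\ge R$, with strict inequality when $k=2<n$.

Let $k'$ be the level of a second, independent uniform point. Then $\mathsf P(k'=k)=q$, so by symmetry

$$\mathsf E B(k-1)=2^n\,\mathsf P(k'<k)=2^{n-1}(1-q),\qquad \mathsf E B(k)=2^{n-1}(1+q).$$

Average (3.1) over all $X^0$, using $\mathsf Ek=n/2$, and replace the terms with $k\le1$ by their true value $n+1$. The replacement adds $n^2/2^n$ to the mean of $R$ and subtracts $n(n-1)/2^n$ from the mean of $T$. ∎

## 4. CONCLUSION

The algorithm, the formulas $T_1$ and $T_4$, and the idea of counting a ball inside the constancy set are due to Antamoshkin, Saraev and Semenkin [1]. Relation (1.2) and the constancy of the intermediate levels, each obtained above in one sentence, are their Lemmas 1.1 and 3.1.

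The main simplification is the observation that at most one level is mixed. It replaces their Lemma 3.2, with its separate treatment of isolated and weakly adjacent sets on each side of $\Pi$. It also handles strongly adjacent sets, for which [1] omits the proof because of its length. One count then covers both $L<n$ and $L=n$, and unimodality is never used.

The work of [1] was continued for polymodal functions in [2] and for local search in [3]. We have seen only the opening parts of these two papers, and we know of no other proof or earlier correction of the estimates. Remark 3.2 adapts the standard needle-in-a-haystack argument of black-box complexity; see Droste, Jansen and Wegener [4] and the survey [5, Section 3.1].
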